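# The Memory Needed to Guarantee a Performance Region in Markovian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A decision maker competes with an arbitrary opponent in a controlled Markov chain, and must keep a vector of $q$ long-run average payoffs within distance $\epsilon$ of an approachable convex set. How much memory does this take? We count the states of a time-invariant randomized automaton whose memory is hidden from the opponent. For bounded payoffs and uniformly bounded mean passage times to a fixed state, we determine the worst-case exponent as $\epsilon\to0$. On a countable state space, $O(\epsilon^{-(q-1)})$ memory states suffice, and a family of examples rules out every smaller exponent. In every fixed finite model, $\epsilon^{-q/2-o(1)}$ memory states suffice, and an example requires order $\epsilon^{-q/2}$.

## I. Introduction

Suppose that the controller of a shared system has promised certain levels of throughput, delay and cost, whatever the users do. To keep the promise it must generally remember something about past performance. We ask how this memory grows as the permitted error $\epsilon$ shrinks.

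Blackwell [1] characterized the convex sets to which an average payoff vector can be steered in a repeated game. Shimkin and Shwartz [16] extended his theory to Markov systems with a recurrent state, and Milman [12] treated finite systems without that assumption. The strategy of [16] stores the current average payoff, and uses it to choose among stationary strategies indexed by directions in $\mathbb R^q$. To meet a memory constraint, [16, Section III] proposes keeping only finitely many equally spaced directions (see also [10]). Spacing $\epsilon$ gives about $\epsilon^{-(q-1)}$ strategies, and the average payoff must still be stored.

We determine how far this construction can be improved. The average payoff can always be discarded. On countable state spaces, no finite automaton can improve the exponent $q-1$ in general. In finite models the worst-case exponent is exactly $q/2$, even though optimal strategies may depend discontinuously on the direction and the convex target is arbitrary.

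Lehrer and Solan [7] showed that finite automata can approach neighborhoods of convex approachable sets in repeated games. The closest quantitative work is that of Lu and Lu [9], who obtained the exponent $q-1$, up to logarithms, for regret minimization with $q$ actions. That exponent is necessary when the opponent can determine the memory state, but our upper bound shows that it does not extend to hidden random updates. Finite-state prediction of binary sequences is studied in [11]. Peng and Rubinstein [15] treat adaptive opponents in a different regime, where the number of actions grows.

Several tools are borrowed. Lemma 5.1 extends, to many hypotheses, a type of bound due to Hellman and Cover [6] and Leighton and Rivest [8]. Proposition 4.1 combines Lipschitz cells [14] with a selection device from the Yomdin–Gromov parametrization [5]. Our registers use standard random coordinate sampling, and approximate counting in the spirit of [13].

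Section II describes the model and Section III states the results. The upper bound for finite models is proved in Section IV. Section V contains the examples which give the lower bounds, and Section VI concludes.

*Notation:* We write $d=q-1\ge1$. The Euclidean norm is $|\cdot|$, and $e_i$ is the $i$th coordinate vector.

## II. The Model

The state space $S$ is countable, the action sets $A_1,A_2$ are finite, and the initial state is $0$. At state $s$, the decision makers DM1 and DM2 simultaneously choose actions $a$ and $b$. The payoff is $r(s,a,b)\in\mathbb R^q$, and the next state has law $p(\cdot|s,a,b)$. States and past actions are public. Let $\bar r_n$ be the average of the first $n$ payoffs. For a stationary strategy $f$ of DM1, $r(s,f,b)$ and $p(\cdot|s,f,b)$ denote averages over $a\sim f(\cdot|s)$.

A strategy *approaches* a set $B$ if $\operatorname{dist}(\bar r_n,B)\to0$ almost surely, at a rate uniform over DM2's strategies [16, Definition 3.1]. We use the hypotheses of [16, Lemma 2.1]:

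**R)** The payoff function is bounded. The mean first passage time to state $0$ is at most some constant $M$, from every state and under every pair of stationary nonrandomized strategies.

For bounded payoffs, an approachable closed set remains approachable when intersected with a closed ball containing all payoffs. In proving upper bounds we may therefore take $B$ compact. We then need only the following consequence of R).

*Lemma 2.1:* Assume R), and let $B$ be compact, convex and approachable. For every unit vector $u$ there are a stationary strategy $f_u$ and a function $h_u$ on $S$, bounded uniformly in $u$ and $s$, such that for all $s,b$,
$$\langle u,r(s,f_u,b)\rangle+\sum_{s'}p(s'|s,f_u,b)h_u(s')-h_u(s)\ \ge\ \min_{\beta\in B}\langle u,\beta\rangle. \tag{2.1}$$

*Proof:* The passage time bound extends to all strategies [16, (2.6)]. Hence, for the scalar payoff $\langle u,r\rangle$, the discounted values at $s$ and $0$ differ by at most $2M\sup|r|$. A pointwise limit of these differences as discounting vanishes solves the average-payoff optimality equation (cf. [3]). This gives (2.1) with the value of the scalar game on the right. That value is at least $\min_B\langle u,\beta\rangle$ by [16, Theorem 3.4]. □

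## III. Memory: Definitions and Results

*Definition 3.1:* An *automaton* for DM1 consists of a finite memory set $Z$, an initial distribution, and two time-invariant random rules. The first draws the action $a$ given $(z,s)$. The second draws the next memory state given $(z,s,a,b,s')$. DM2 knows the automaton but does not observe its memory. We denote by $m(\epsilon)$ the least size $|Z|$ of an automaton which approaches the closed $\epsilon$-neighborhood of $B$.

*Theorem 3.1 (finite models):* Fix $q\ge2$.

i) Assume R), let $S$ be finite, and let $B\subset\mathbb R^q$ be closed, convex and approachable. Then $m(\epsilon)=O(\epsilon^{-q/2-\gamma})$ for every $\gamma>0$.

ii) There is a one-state model in which $B=\mathbb R^q_+$ is approachable and $m(\epsilon)\ge c\,\epsilon^{-q/2}$, for some $c>0$ and all small $\epsilon$.

*Theorem 3.2 (countable models):* Fix $q\ge2$.

i) Assume R), and let $B\subset\mathbb R^q$ be closed, convex and approachable. Then $m(\epsilon)=O(\epsilon^{-(q-1)})$, even if DM2 observes the memory.

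ii) For every $\gamma>0$ there is a model satisfying R) in which $B=\mathbb R^q_+$ is approachable and $m(\epsilon)\ge c\,\epsilon^{-(q-1)+\gamma}$, for some $c>0$ and all small $\epsilon$.

*Remarks:*

1) For compact $B$, both upper bounds use R) only through bounded payoffs and (2.1) with uniformly bounded $h_u$. A fixed recurrent state is not otherwise needed.

2) Constants may depend on the model, $q$ and $\gamma$. Only memory states are counted. Transition probabilities may be very small, and no finite-horizon optimality is claimed.

*Proof of Theorem 3.2-i):* Let $\epsilon\le1/2$, and let $Z$ be an $\epsilon$-net of the unit sphere with $O(\epsilon^{-d})$ points. Its convex hull contains the centered ball of radius $1-\epsilon^2/2$. In memory state $u$, play $f_u$. Let $\beta_u$ attain the minimum in (2.1), and after observing $b$ compute
$$x=\beta_u-r(s,f_u,b)-\Big(\sum_{s'}p(s'|s,f_u,b)h_u(s')-h_u(s)\Big)u .$$
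Then $\langle u,x\rangle\le0$, and $|x|\le G$ for some constant $G>0$. The point $u^+=(1-2\epsilon^2)u+\epsilon x/G$ satisfies $|u^+|^2\le1-2\epsilon^2$, so it lies in $\operatorname{conv}Z$. With probability $\epsilon$, replace $u$ by a random element of $Z$ with mean $u^+$.

The mean increment of $u$ is $\epsilon^2(x/G-2\epsilon u)$. Since $u$ is bounded, the time average of $x$ has norm at most $2G\epsilon+o(1)$. Up to martingale differences, the terms in $h_u$ telescope between replacements, so their average is $O(\epsilon)+o(1)$. Thus $\bar r_n$ is within $O(\epsilon)+o(1)$ of an average of points $\beta_u\in B$. All martingale differences here are bounded, so the $o(1)$ terms vanish almost surely at a uniform rate. □

## IV. Proof of Theorem 3.1-i)

The automaton will have two parts. A slow part records one of about $\epsilon^{-d/2}$ cells of directions. A fast part, with about $\epsilon^{-1/2}$ states, measures the payoffs and varies the direction near that cell. The variation must be hard for DM2 to detect, so nearly optimal strategies must be close to each other throughout a cell. We begin by constructing such cells.

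Objects below may depend on a small parameter $\delta>0$. An object is *tame* if it is semialgebraic jointly in its variables and $\delta$. Bounds are uniform in $\delta$, and *generic* means outside a tame nowhere dense set. We use semialgebraic choice, generic differentiability and uniform finiteness [2], together with two further facts.

**F1)** A bounded tame set of dimension at most $d$ can be covered by $O(\delta^{-d})$ sets of diameter $\delta$ [17].

**F2)** Up to a nowhere dense set, a bounded open tame subset of $\mathbb R^d$ is a finite union of tame sets, each of which has, after a permutation of coordinates, the form
$$\{(x,t):x\in D,\ g_0(x)<t<g_1(x)\}. \tag{4.1}$$
Here $D\subset\mathbb R^{d-1}$ is open, and $g_0,g_1$ are Lipschitz with a constant depending only on $d$ [14].

The theorem of [14] holds over every real closed field. The tame version follows by using the field of germs of semialgebraic functions of $\delta$.

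A *binary partition* is obtained by repeatedly cutting a cell in two by a hyperplane. Cells are closed and have nonempty interior.

*Proposition 4.1:* Let $F$ be a bounded tame $C^1$ map on an open dense subset $\mathcal O$ of a cube $Q\subset\mathbb R^d$. Fix $\Lambda\ge1$ and a rational $\gamma\in(0,1)$. For small $\delta$ there is a binary partition of $Q$ with these properties.

a) There is a bounded tame map $G$ on $Q$ such that any set on which $G$ has diameter at most $\delta$ meets $O(1)$ cells. In particular, by F1), there are $O(\delta^{-d})$ cells.

b) Let $C$ be a cell, $u\in C$ generic, and $w\in u+\Lambda(C-C)$. There is a piecewise $C^1$ path in $\mathcal O$ from $u$ to a point within $O(\delta^{2-\gamma})$ of $w$, along which $(\mathrm{id},F)$ has variation $O(\delta^{1-\gamma})$.

c) Suppose $g$ is $O(1)$-Lipschitz on $\mathbb R^d$ and $\nabla g$ is among the components of $F$. Then $g$ is within $O(\delta^{2-2\gamma})$ of an affine function on each such set $u+\Lambda(C-C)$.

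*Proof:* Part c) follows from b) by integrating $\nabla g$ along the path. We prove a) and b) by induction on $d$, the case $d=0$ being trivial. Include the identity in $F$, and put $\alpha=\gamma/4$.

*i) Reduction to One Piece:* Split $\mathcal O$, up to a nowhere dense set, into finitely many open tame sets on which each $\partial_jF_i$ has constant sign. Arrange also that each $\max_i|\partial_jF_i|$ lies either in one interval $[\delta^{-k\alpha},\delta^{-(k+1)\alpha}]$, $k\ge0$, or in $[\delta^{-2},\infty)$. Apply F2) to these sets.

A common refinement of finitely many binary partitions is binary and preserves a), and b) survives refinement. It is therefore enough to obtain b) for $u$ in a single piece (4.1).

On that piece, let $1/a$ be the lower endpoint of the interval containing $\max_i|\partial_tF_i|$. Since $F$ is bounded and coordinatewise monotone in $t$, we have $g_1-g_0=O(a)$. Unless $a=\delta^2$, we also have
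$$|\partial_tF|=O(\delta^{-\alpha}/a). \tag{4.2}$$

*ii) Lifting Paths:* Put $F^+=(F,(t-g_0(x))/a)$. Add its components, with signs that make each nondecreasing in $t$. Rescale the sum affinely on each fiber to obtain a coordinate $y\in(0,1)$. Write $F^+=H(x,y)$. Over generic $x$, the map $H$ is $C^1$ and $\partial_yH=O(1)$.

The set $\mathcal V(x)$ of all gradients $\nabla_xH_i(x,y)$ is bounded for generic $x$ and fixed $\delta$. Otherwise, on some segment in a coordinate direction $j$, we could choose a semialgebraic family $y_N(x)$ with $|\partial_jH_i(x,y_N(x))|\ge N$. But $y_N$ and $H_i(x,y_N(x))$ are bounded, with a bounded number of monotone pieces. Their variations are then bounded independently of $N$, contradicting the chain rule.

The set $\mathcal V(x)$ contains the coordinate vectors. Choose tamely $d-1$ of its elements, attained at $y_1(x),\dots,y_{d-1}(x)$, whose absolute determinant is at least half the supremum. By Cramer's rule, every element is a combination of these with coefficients in $[-2,2]$. Set $F'(x)=(y_l(x),H(x,y_l(x)))_l$. The chain rule gives, for generic $x$ and all $y,\xi$,
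$$|D_xH(x,y)\xi|=O(|DF'(x)\xi|). \tag{4.3}$$

*iii) The Cuts:* Extend $g_0,g_1$ to tame Lipschitz functions on $\mathbb R^{d-1}$ by McShane's formula, and extend $F'$ by zero. Apply the induction hypothesis to $(F',\nabla g_0,\nabla g_1)$, with parameters $\Lambda+1$ and $\alpha$. Exclude from its domain $\partial D$ and the exceptional points above.

Put $w_0=\delta^{2-3\alpha}$ and $w_1=\max(w_0,a\delta)$. For every base cell $C'$, part c) gives affine functions $l_0,l_1$ within $w_0$ of $g_0,g_1$ on $C'+\Lambda(C'-C')$. Cut the cylinder over $C'$ by the hyperplanes
$$t-l_i(x)=kw_j,\qquad i,j\in\{0,1\},\quad k\in\mathbb Z,\quad |k|\le c_0/\delta .$$
Take the constant $c_0\ge2$ so large that the piece lies strictly between the outermost cuts of spacing $w_1$. To obtain a), append to the map for the base the four functions $\delta(t-g_i(x))/w_j$, truncated at $\pm2c_0$.

*iv) The Path:* Write $u=(x,t)$ and $w=(\tilde x,\tilde t)$. The coarse cuts show that $t-g_0(x)$ and $\tilde t-g_0(\tilde x)$ differ by $O(w_1)$. Moreover,
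$$g_0(\tilde x)-O(w_0)\le\tilde t\le g_1(\tilde x)+O(w_0). \tag{4.4}$$
Indeed, the fine cuts apply when $|t-l_i(x)|<w_0/\delta$, and otherwise the margin $w_0/\delta$ exceeds $\Lambda w_1$.

Take the base path from $x$ to a point $x'$ within $O(\delta^{2-\alpha})$ of $\tilde x$. It stays in $D$. Lift it with $y$ fixed. By (4.3), $F^+$ varies by $O(\delta^{1-\alpha})$, so the lift ends at $(x',t')$ with $|t'-\tilde t|=O(w_1\delta^{-\alpha})$.

If $w_1=w_0$, this proves b). Otherwise $w_1=a\delta$ and (4.2) holds. By (4.4) we can continue along the fiber, inside the piece, to within $O(w_0)$ of $\tilde t$. This adds $O(\delta^{1-2\alpha})$ to the variation. □

*Proof of Theorem 3.1-i):* Fix an integer $R\ge1$, let $K$ be a large integer, and set
$$\ell=K^R,\qquad \delta=\frac1{K^2\ell},\qquad \delta_1=\frac1{K\ell}.$$
Define $\lambda_R,\dots,\lambda_1$ recursively by $\lambda_j=12\big(R+d\sum_{i>j}\lambda_i\big)$. Constants below may depend on $R$, but not on $K$. We construct an automaton with error $O(\ell^{-2})$.

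*i) Local Strategies:* By scaling, (2.1) is solvable for all $|u|_\infty\le2$ with a common bound on $h_u$. For $u\in\mathbb R^q$, let $g(u)$ be the largest right-hand side attainable in (2.1) under this bound. Then $g$ is Lipschitz, and $g(u)\ge\min_B\langle u,\beta\rangle$ when $|u|_\infty\le2$. Since $S$ is finite, $g$ is semialgebraic and is attained by a semialgebraic choice $(f_u,h_u)$.

On each facet of $[-1,1]^q$, apply Proposition 4.1 to $(h_u,\sqrt{f_u},\nabla g)$ with $\gamma=1/(R+2)$. Square roots are taken entrywise. Note that $\delta^{1-\gamma}=\delta_1$.

Fix a cell $C$ and a generic $v_0\in C$. Choose $v_1,\dots,v_d\in2(C-C)$ spanning maximal volume. Then $|v_i|=O(\delta_1)$ for $i\ge1$, and
$$C^+=v_0+\sum_{i=1}^d[-1,1]v_i$$
is a neighborhood of $C$ in its hyperplane. For a suitable $\Lambda=\Lambda(d,R)$, the set $v_0+\Lambda(C-C)$ contains a simplex $\Sigma$ which contains $v_0+\lambda_1\sum_{i\ge1}[-1,1]v_i$.

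By c) and the minimax theorem, a single point $\beta\in B$ satisfies $\langle u,\beta\rangle\le g(u)+O(\delta_1^2)$ for all $u\in\Sigma$.

Assign to each vertex of $\Sigma$ the pair $(f,h)$ at the endpoint of its path in b), and interpolate affinely over $\Sigma$. The interpolated $h$ has the form $\langle u,\mathbf h(s)\rangle$, with $\mathbf h(s)\in\mathbb R^q$. The left side of (2.1) is bilinear in $f$ and $(u,h)$. Both vary by $O(\delta_1)$, so interpolation costs $O(\delta_1^2)$.

Mix the interpolated $f$ with the uniform distribution, giving the latter weight $\ell^{-2}$, and call the result $\tilde f_u$. Define the stage deficit
$$x_t=\beta-r_t-\mathbf h(s_{t+1})+\mathbf h(s_t).$$
There is a constant $C_0$ such that, whenever DM1 plays $\tilde f_{u_t}$ with $u_t\in\Sigma$,
$$\sigma_t:=C_0\ell^{-2}-E[\langle u_t,x_t\rangle\mid u_t,s_t,b_t]\ge0. \tag{4.5}$$
Both $\sigma_t$ and $y_t:=(\langle v_i,x_t\rangle/\delta_1)_{i=1}^d$ are $O(1)$. Each entry of $\tilde f_u^{\,1/2}$ varies by $O(\delta_1)$ over $\Sigma$.

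Let $v_0^*,\dots,v_d^*$ be the basis dual to $v_0,\dots,v_d$. The vector $v_0^*$ is the outer unit normal of the facet.

*ii) Moves Between Cells:* Cut $\mathbb R^q$ by the hyperplanes $u_i=\pm u_j$, and then by the homogeneous extensions of the cuts in the appropriate facet. This gives a binary partition into $O(\delta^{-d})$ cones $c$. Each lies over a cell, whose local data it inherits.

Put $X_c=\sum_jN^{-j}n_j$, where $n_j$ is the inward unit normal of the $j$th cut leading to $c$. Suppose a unit vector $u$ satisfies $\langle u,X_c\rangle\ge\langle u,X_{c'}\rangle$ for all $c'$. Comparison with a cone across the $j$th cut gives $\langle u,n_j\rangle\ge-O(1/N)$. For large $N$, compactness therefore places $u$ in the cone over $C^+$.

Each of the $2d+1$ vectors
$$w\in\{-v_0^*\}\cup\{\pm v_i^*-v_0^*:1\le i\le d\}$$
has nonpositive inner product with all of $C^+$. By polarity it lies in the tangent cone of $\operatorname{conv}\{X_{c'}\}$ at $X_c$. Hence, for some small $\rho>0$ common to all $c$ and $w$, there is a random cone $c'$ with $EX_{c'}=X_c+\rho w$. We call the replacement of $c$ by $c'$ a *$w$-move*.

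*iii) Play Within a Batch:* Time is divided into batches, during which $c$ is fixed. Each level $j=1,\dots,R$ has a register $\xi^j\in\mathcal G_j^d$, initially zero. The grid $\mathcal G_j$ consists of $\pm\ell$ and those points $\pm K^j((1+1/K)^k-1)$, $k\ge0$, which lie in $[-\ell,\ell]$. It has $O(K\log K)$ points, and the gap containing $z$ is at most $(K^j+|z|)/K$.

At the start of a batch, draw an *active level* $\nu$ uniformly. At stage $t$ play $\tilde f_{u_t}$, where
$$u_t=v_0+\frac{\lambda_\nu}{\ell}\sum_{i=1}^d\xi_i^\nu v_i .$$

Each level operates in slots. Every slot has an independent uniform index $J\in\{1,\dots,d\}$, and within it we write $[\xi]=d\,\xi_Je_J$. Level 1 receives $y_t$ at each stage. On receiving a vector $y$, level $j$ performs the following update.

1. Truncate $\xi^j+y$ coordinatewise to $[-\ell,\ell]$, obtaining $\bar\xi$. Put $o=\xi^j+y-\bar\xi$ and *export* $[o]$.
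2. Set $\xi^j$ to an unbiased random rounding of $\bar\xi$ to neighboring grid points, independently in each coordinate.
3. With probability $K^{-2}$, close the slot. In that case send $[\xi^j]$ to level $j+1$, or export it if $j=R$, and reset $\xi^j$ to zero.

The batch ends when level $R$ closes. Its length $\tau$ is geometric with mean $\ell^2$. Exports will not affect play within the batch.

The analysis uses all coordinates of all registers. *The automaton, however, needs to store only coordinate $J$ at each inactive level.*

Until a slot closes, its index affects neither the play nor any register. Sampling is therefore unbiased, whatever DM2 does. Induction on $j$ gives the following property.

**U)** Given the past at the start of a level-$j$ slot, the sum of the $y_t$ over the slot has the same expectation as its closing vector $[\xi^j]$ plus all exports $[o]$ made during it at levels up to $j$.

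*iv) The Batch Estimates:* Condition on the history before the batch, and let $E_j$ denote expectation given $\nu=j$. All sums run over the batch. Define
$$W_j=\sum_{\text{closings at level }j}\tfrac12|\xi^j|^2+\ell\sum_{\text{updates at level }j}|o|_1 .$$
We first claim that, for large $K$,
$$E_jW_i\le3E_iW_i+1\qquad\text{for all }i,j. \tag{4.6}$$

The laws of the play and registers under $\nu=j$ and $\nu=i$ differ only through DM1's action probabilities. Their square roots differ by $O(\delta_1)$ and are at least a constant multiple of $1/\ell$. The log likelihood ratio thus has increments $O(1/K)$, with conditional mean and variance $O(\delta_1^2)$. Over $K\ell^2$ stages the total mean and variance are $O(1/K)$, and $P(\tau>K\ell^2)\le e^{-K}$.

By the martingale Bernstein inequality [4], the likelihood ratio exceeds 3 with probability exponentially small in $K$. Since $W_i=O(\ell^2\tau)$, the Cauchy–Schwarz inequality gives (4.6).

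Next consider an update of the active register $\xi$. The quantity $\frac12|\bar\xi|^2+\ell|o|_1$ is a convex function of $\xi+y$, whose gradient $\bar\xi$ is 1-Lipschitz. Therefore
$$\langle\xi,y\rangle=\tfrac12|\bar\xi|^2+\ell|o|_1-\tfrac12|\xi|^2-D,\qquad 0\le D\le\tfrac12|y|^2 .$$
Let $V$ be the total variance of the rounding, and let $L$ be the sum of $D+V/2$ over the active updates.

Let $N^+$ and $N^-$ be the sums of the positive and negative parts of $\langle\xi^\nu,\chi\rangle$, over exports $\chi$ from levels below $\nu$. Here $\xi^\nu$ is evaluated at the start of the stage. It is constant during each slot of level $\nu-1$, so U) and telescoping give
$$E_j\sum_t\langle\xi^j_t,y_t\rangle=E_j(W_j+N^+-L-N^-). \tag{4.7}$$
For $j=1$ the same identity follows from telescoping alone.

We bound the negative terms. At level $j$ we have $V/2\le(dK^{2j}+|\bar\xi|^2)/(4K^2)$. The expected number of updates is $K^{2(R-j+1)}$, and each is followed by a closing with probability $K^{-2}$. Rounding does not decrease the expected square, so
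$$E_j\sum V/2\le d\ell^2/4+E_jW_j/2.$$
Also, $|[\xi]|^2$ has mean $d|\xi|^2$, and $|\langle\xi^\nu,\chi\rangle|\le\ell|\chi|_1$. Hence
$$E_j(L+N^-)\le\tfrac12E_jW_j+d\sum_{i<j}E_jW_i+O(\ell^2). \tag{4.8}$$

With $\chi$ now running over all exports, define a displacement, a credit and a debit:
$$T=\delta_1\sum_\chi\sum_{i=1}^d(\chi_iv_i^*-|\chi_i|v_0^*),$$
$$\Gamma^+=\frac{\delta_1\lambda_\nu}{\ell}(W_\nu+N^+)+\sum_t\sigma_t,\qquad
\Gamma^-=\frac{\delta_1\lambda_\nu}{\ell}(L+N^-)+\delta_1\sum_\chi|\chi|_1 .$$
Expand $x_t$ in the dual basis. Property U), (4.5) and (4.7) yield
$$E\sum_tx_t=ET+(E\Gamma^--E\Gamma^++C_0)v_0^*. \tag{4.9}$$

We also have $\ell E\sum_\chi|\chi|_1\le\sum_jEW_j+d\ell^2$. Together with (4.6), (4.8) and the definition of $\lambda_j$, this gives
$$E\Gamma^-\le\frac{\delta_1}{\ell R}\sum_j\Big(\frac{\lambda_j}2+3d\sum_{i>j}\lambda_i+3R\Big)E_jW_j+O(1)\le\tfrac34E\Gamma^++O(1). \tag{4.10}$$

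*v) The Slow Part:* Besides $c$, keep a counter $\kappa\in\{0,\dots,K\}$, which offsets debits against credits. Each summand of $T,\Gamma^+,\Gamma^-$ is computable from the stored coordinates and current observations when it arises. Convert these summands to weights on moves as follows.

- A summand $aw$ of $T$, with $a\ge0$, gives weight $a/\rho$ to the $w$-move.
- A summand $a$ of $\Gamma^-$ gives weight $a/\zeta$ to $\kappa\to\kappa-1$. It is dropped if $\kappa=0$.
- A summand $a$ of $\Gamma^+$ gives weight $a/\zeta$ to $\kappa\to\kappa+1$. If $\kappa=K$, it instead gives weight $a/\rho$ to the $(-v_0^*)$-move.

Here $\zeta>0$ is a parameter. At each stage, if no move is pending, select a move type with probability $\eta$ times its weight. Execute the pending move when the batch ends. For fixed $K,\rho,\zeta$, each type is executed with probability $\eta$ times its expected total weight, up to $O(\eta^2)$.

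Put $Y=X_c-\zeta\kappa v_0^*$ and $\Psi=(3/4)^\kappa$, and let $\Delta$ denote the change over a batch. A change of $c$ alters $\zeta\kappa v_0^*$ by at most $2\zeta K$. Choosing first $\zeta$ and then $\eta$ small enough, we obtain
$$\eta^{-1}E\Delta Y=ET+(1_{\{\kappa>0\}}E\Gamma^--E\Gamma^+)v_0^*+O(1),$$
$$\frac\zeta\eta E\Delta\Psi=\Psi\Big(\tfrac13 1_{\{\kappa>0\}}E\Gamma^--\tfrac14 1_{\{\kappa<K\}}E\Gamma^+\Big)+O(1)\le-\tfrac13 1_{\{\kappa=0\}}E\Gamma^-+O(1).$$
The last step uses (4.10) and $(3/4)^KE\Gamma^+=O(1)$. Comparing with (4.9),
$$\Big|E\Big(\sum_tx_t-\eta^{-1}\Delta Y\Big)\Big|\le O(1)-\frac{3\zeta}{\eta}E\Delta\Psi. \tag{4.11}$$

Sum (4.11) over batches. The variables $Y$ and $\Psi$ are bounded. The martingale differences involved have uniformly bounded second moments, so their averages vanish almost surely at a uniform rate [16, Proposition 4.1]. Batch lengths are independent and geometric with mean $\ell^2$. Thus the time average of $x_t$ has norm $O(\ell^{-2})+o(1)$.

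The terms in $\mathbf h$ telescope between changes of $c$, so they contribute at most $\ell^{-2}+o(1)$ when $\eta$ is small. Averages of the points $\beta$ lie in $B$. The automaton therefore approaches the $O(\ell^{-2})$-neighborhood of $B$.

*vi) The Size:* The memory holds $c$, $\kappa$, and $R-1+d$ register coordinates. The active level, the indices and the pending move type have $O(1)$ possible values. For large $K$, the number of states is
$$O(\delta^{-d})\,(K+1)\,O\big((K\log K)^{R-1+d}\big)\le\ell^{\,q(1+3/R)} .$$
Choose $\ell$ of order $\epsilon^{-1/2}$. Since $R$ is arbitrary, the result follows. □

## V. Two Examples

Both examples have $B=\mathbb R_+^q$. For every probability vector $\mu$ we then have $-\langle\mu,\bar r_n\rangle\le\operatorname{dist}(\bar r_n,B)$. The first example needs a bound on how many different equilibria small perturbations of one Markov chain can produce.

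*Lemma 5.1:* Let $P_1,\dots,P_N$, $N\ge2$, be irreducible stochastic matrices on an $m$-point set $Z$, with stationary laws $\pi_i$. Suppose that $P_j\ge(1-\xi)P_i$ entrywise for all $i,j$, where $\xi>0$. If there are disjoint sets $Z_i$ with $\pi_i(Z_i)\ge0.95$, then $m\ge N/(140\xi)$.

*Proof:* Since $m\ge N$, we may assume $40\xi<1$. Put $\theta=(1-\xi)^2$. Fix $Y\subset Z$ and start chain $i$ at $y\in Y$. Let $\tau$ be its first return time to $Y$, and $D_t$ the number of distinct states among $z_0,\dots,z_t$. Define
$$G_i(y,A)=E\sum_{t<\tau}1_A(z_t),\qquad H_i(y,A)=E\sum_{t<\tau}\theta^{D_t}1_A(z_t).$$

We claim that $H_i\le G_j$. Independently delete each state outside $Y$ with probability $1-\theta$, and kill the chain on entry to a deleted state. Then $H_i(y,A)$ is $\theta$ times the expected number of visits to $A$ before killing or return.

Process the states $v\notin Y$ one at a time, making $v$ undeletable and giving it its row in $P_j$. Fix the rows and deletions at all other states. The visits before hitting $v$, and the probability of hitting $v$, are unaffected by the change. From an undeleted $v$ with row $P(v,\cdot)$, the expected count is
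$$\frac{1_A(v)+\sum_zP(v,z)\,n(z)}{\sum_zP(v,z)\,k(z)}.$$
Here $n(z)$ is the expected count from $z$ before reaching $v$, and $k(z)$ is the probability of stopping before reaching $v$. Neither depends on that row.

Changing the row multiplies this ratio by at least $\theta$, which was the probability of retaining $v$. The expected count therefore does not decrease. The remaining factor $\theta$ covers the change of the first row, at $y$. This proves the claim.

Say that $y$ *serves* $i$ if $H_i(y,Z_i)>G_i(y,Z)/2$. If $y$ served both $i$ and $j$, the claim would give
$$G_j(y,Z)>\tfrac12\big(G_i(y,Z)+G_j(y,Z)\big),$$
and the same with $i,j$ exchanged. Thus each $y$ serves at most one index.

Now include each state in $Y$ independently with probability $40\xi$, and condition on $Y\ne\emptyset$. Decomposing a stationary path at its last visit to $Y$ gives $\sum_{y\in Y}\pi_i(y)G_i(y,Z)=1$. In the same way, $M_i=\sum_{y\in Y}\pi_i(y)H_i(y,Z_i)$ has mean $\pi_i(Z_i)E\theta^D$. Here $D$ counts the distinct states seen backwards in time, up to the first one in $Y$.

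Whatever the path, $D$ is geometric with parameter $40\xi$, conditioned to be at most $m$. Hence $E\theta^D\ge0.95$ and $EM_i\ge0.9$. We always have $M_i\le1$, and $M_i\le1/2$ if $i$ is not served. Each index is thus served with probability at least $0.8$. Consequently $0.8N\le E|Y|\le1+40\xi m$, which implies the assertion. □

*Example 1 (proof of Theorem 3.1-ii)):* There is one state. DM1 chooses $a\in\{1,\dots,q\}$, DM2 chooses $b\in\{0,1\}^q$, and $r_i=b_a-b_i$. Playing $\mu$ makes the mean of $\langle\mu,r\rangle$ zero, so $B$ is approachable [1].

Consider an automaton with $m$ states and error $\epsilon$. Let $P_0$ be its memory transition matrix when $b$ is uniform. DM2 may begin with any fixed number of uniform moves, so the almost sure guarantee holds from every reachable memory state. Restricting to a reachable closed class, we may assume that $P_0$ is irreducible.

Put $\lambda=\sqrt\epsilon$ and fix a probability vector $\mu$. Let $\mu_t$ be the law of $a_t$ given the public history. DM2 draws the coordinates of $b_t$ independently with means $(1+\lambda\sigma_{t,i})/2$, where $\sigma_{t,i}\in\{\pm1\}$ is the sign of $\mu_i-\mu_{t,i}$. Then
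$$-E\langle\mu,r_t\rangle=\tfrac\lambda2E|\mu-\mu_t|_1.$$
By Fatou's lemma, the upper time average of $E|\mu-\mu_t|_1$ is at most $2\lambda$.

Let $k=\lfloor1/(8q\lambda^2)\rfloor$, and let $\hat\mu_t$ be the empirical distribution of $a_t,\dots,a_{t+k-1}$. Its martingale error has mean norm at most $k^{-1/2}$. Hence, for $\rho=C_q\lambda$ with $C_q$ large, the upper time average of $P(|\hat\mu_t-\mu|>\rho)$ is at most $1/80$.

Let $Z_\mu$ consist of the memory states from which, *under uniform play by DM2*, the event $|\hat\mu_0-\mu|\le\rho$ has probability above $1/2$. These sets are disjoint for vectors $\mu$ more than $2\rho$ apart.

Given the public history and $z_t$, the next $k$ stages have relative entropy at most $kq\lambda^2\le1/8$ with respect to uniform play. By Pinsker's inequality, the total variation distance is at most $1/4$. If $z_t\notin Z_\mu$, the event $|\hat\mu_t-\mu|>\rho$ therefore has conditional probability at least $1/4$. It follows that the upper time average of $P(z_t\notin Z_\mu)$ is at most $0.05$.

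Take a limit point of the time-averaged laws of $(z_t,\sigma_t)$. Its first marginal $\pi_\mu$ is stationary for the matrix $P_\mu$ obtained by averaging over $\sigma$ given $z$. We have $\pi_\mu(Z_\mu)\ge0.95$ and
$$(1-\lambda)^qP_0\le P_\mu\le(1+\lambda)^qP_0 .$$
Choose $N\ge c\lambda^{-d}$ probability vectors more than $2\rho$ apart. Lemma 5.1 with $\xi=2q\lambda$ gives $m\ge c'\lambda^{-d-1}=c'\epsilon^{-q/2}$. □

*Remark:* If DM2 observes the memory, this example requires order $\epsilon^{-d}$ states. Indeed, some $\mu$ is at distance at least $cm^{-1/d}$ from all $m$ mixed actions. DM2 sets $b_i=1$ exactly where $\mu_i$ exceeds the current probability of action $i$. Secrecy is thus essential in Theorem 3.1-i) when $q\ge3$.

In the next example, the system itself makes DM1 reveal its direction.

*Example 2 (proof of Theorem 3.2-ii)):* Fix $\alpha\in(0,1)$. For every closed dyadic subcube $Q$ of $[0,1]^d$ there are two states, $Q$ and $Q^*$. State $0$ is the whole cube.

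At state $Q$ the payoff is zero, and DM1 chooses one of the $2^d$ children $Q'$ of $Q$. The next state is $(Q')^*$ with probability $\alpha$, and $Q'$ otherwise. At state $Q^*$, DM2 chooses $b\in\{-1,0,1\}^d$. With $b_q=0$, the payoff is
$$r_i=\max_{w'\in Q}\langle w',b\rangle-b_i,\qquad i=1,\dots,q,$$
and the system returns to $0$. Condition R) holds with $M=1+1/\alpha$.

For a probability vector $\mu$, put $w=(\mu_1,\dots,\mu_d)$. At $Q^*$,
$$\langle\mu,r\rangle=\max_{w'\in Q}\langle w'-w,b\rangle .$$
DM1 keeps this nonnegative by always choosing cubes which contain $w$. Hence $B$ is approachable by [16, Theorem 3.4]. On the other hand, DM2 can make it equal to minus the $\ell_1$-distance from $w$ to $Q$.

Consider an automaton with $m$ states and error $\epsilon$. Let $k$ be the least positive integer with $m\,d!\,(3\cdot2^{-k})^d\le1/2$. Let DM2 use a fixed action at unstarred states. For each memory state $z$ at the start of a cycle, let $Q_z$ be the random cube chosen at the $k$th step, conditional on the cycle reaching that step.

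Draw $\mu$ uniformly from the probability simplex. A fixed cube of side $2^{-k}$ is within distance $2^{-k}$ of $w$ with probability at most $d!\,(3\cdot2^{-k})^d$. Some $\mu$ therefore satisfies
$$\sum_zP\big(\operatorname{dist}(w,Q_z)<2^{-k}\big)\le\tfrac12 .$$

Let DM2 minimize $\langle\mu,r\rangle$ for this $\mu$. Whatever the initial memory, each cycle contributes at least $\frac12(1-\alpha)^{k-1}2^{-k}$ in expectation to $-\sum_t\langle\mu,r_t\rangle$. Cycles have mean length $1+1/\alpha$, and $2^{-k}\ge cm^{-1/d}$. The martingale strong law now gives
$$\epsilon\ge c'\,m^{-(1-\log_2(1-\alpha))/d}.$$
Taking $\alpha$ small proves the assertion. □

## VI. Concluding Remarks

Under condition R), the worst-case memory exponent is $q-1$ for countable models and $q/2$ for finite ones. The grid of directions proposed in [16] thus has the best possible exponent over the class of models covered by R). For $q\ge3$, hidden randomization improves on it in every finite model.

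This improvement is not uniform over finite models. Example 2 can be truncated by forcing a starred state after the $k$th step, without changing its lower bound at the corresponding value of $m$. For $q\ge3$ and small $\gamma$, the constant in Theorem 3.1-i) must therefore depend on more than the action sets, the payoff bound and $M$.

Two questions remain. We do not know whether $\gamma$ can be removed from Theorem 3.1-i). Nor do we know whether the exponent $q/2$ persists in finite models where (2.1) has no uniformly bounded solutions.
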